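\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\hd}[1]{\mathsf{#1}}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\anc}{anc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Chaitin's $\Omega$ and the Hausdorff Dimensions of\\
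Rational Non-Invertible Self-Affine Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine which numbers occur as the Hausdorff dimension of the
invariant set of finitely many affine contractions with rational
coefficients, where the contractions need not be invertible and the
ambient dimension is not restricted.
They are exactly the non-negative real numbers that can be approximated
from below with an oracle for the halting problem, and all of them occur
under the strong separation condition.
In particular, Chaitin's halting probability $\Omega$ is the dimension of
such a set, and so is Tadaki's $\Omega^D$ for every computable $D\in(0,1]$.
It is also shown that no algorithm, even with an oracle for the halting
problem, approximates the dimension of these sets with error less than
$1/400$.
This remains true when the number of contractions and the ambient
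dimension are fixed at suitable large values.
The proof makes the contractions simulate a counter machine, in such a way
that each error in the computation causes a definite loss of dimension at
one scale.
It relies on singular matrices, and the invertible case is left open.
\end{abstract}

\vspace{\baselineskip}

\textbf{Key words\/}:
Chaitin's $\Omega$, Hausdorff dimension, self-affine set,
counter machine, arithmetical hierarchy, Kolmogorov complexity.

\vspace{\baselineskip}

\textbf{2020 Mathematics Subject Classification}\ :
Primary 28A80; Secondary 03D78, 68Q30, 28A78.

\newpage

\section{Introduction}

Finitely many contractions $S_1,\dots,S_m$ of $\R^N$ determine a unique
non-empty compact set $F$ with $F=\bigcup_i S_i(F)$, their invariant set.
If the contractions are affine and have rational coefficients, then $F$ is
specified by a finite list of integers, and it can be drawn to any
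precision.
One would like to know whether the Hausdorff dimension $\dim_H F$ can be
calculated from this list, and which numbers it can be.

Tadaki \cite{Tadaki} studied invariant sets from the viewpoint of
algorithmic information theory.
His analysis of finitely many similarities with computable coefficients,
under the open set condition, uses the fact that $\dim_H F$ is then a
computable real number.
He also generalized Chaitin's halting probability $\Omega$ \cite{Chaitin}
to a number $\Omega^D$ whose degree of randomness is $D$, and applied it to
the halting self-similar set.
That set is generated by infinitely many similarities, one for each halting
program.
Thus the halting problem is built into the list of maps, and even so the
dimension of the set is simply one.

In this paper we show that finitely many rational affine contractions
suffice to put the halting problem into the dimension itself.
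Throughout, \emph{affine contractions are not required to be invertible}.
This is the class treated in \cite[Theorem A.9]{Tadaki}; see \cite{KN} and
\cite{BK} for its dimension theory in the plane.
A real number is called a $\Sigma_2$ real if it can be approximated from
below with an oracle for the halting problem.
Our results are the following.
\begin{enumerate}
  \item The Hausdorff dimensions of the invariant sets of finitely many
    rational affine contractions, in Euclidean spaces of all dimensions,
    are exactly the non-negative $\Sigma_2$ reals.
    Each of them occurs with the sets $S_i(F)$ pairwise disjoint
    (Theorem \ref{main} and Corollary \ref{char}).
    For example, there is such a set with $\dim_H F=\Omega$.
  \item There are constants $N$, $m$, and $\nu$ such that, for $m$ rational
    affine contractions of $\R^N$, it is $\Sigma^0_2$-hard to distinguish
    $\dim_H F=\nu$ from $\dim_H F\le\nu-1/200$ (Theorem \ref{gap}).
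    Hence the dimension cannot be approximated by an algorithm.
\end{enumerate}
The contractions that we construct are singular, and $N$ and $m$ are large.

Sets with a non-computable dimension have been constructed before, by
Ko \cite{Ko} and Staiger \cite{Staiger}.
In those examples an algorithm prescribes the shape of the set at every
scale.
A real coefficient of an affine map can likewise carry separate information
for infinitely many scales.
For instance, Banaji \cite{Banaji} used a Liouville number as a coefficient
to obtain a self-affine set without a box dimension.
Rational coefficients offer no such resource, so that any computation has
to be carried out by the iteration of the maps.
In this respect the model for our first result is the theorem of Hochman
and Meyerovitch \cite{HM}, which characterizes the entropies of
multidimensional shifts of finite type in terms of computability.

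For rational affine contractions, Dube \cite{Dube} proved that it is
undecidable whether the invariant set meets a given line segment.
Jolivet and Kari \cite{JK} proved that having empty interior is undecidable
for graph-directed systems, and they raised the question of the
computability of the Hausdorff dimension.
On the positive side, the affinity dimension of invertible systems can be
computed \cite{Morris}, and so can the Hausdorff dimension of Bara\'nski
sponges, whose linear parts are diagonal
\cite[remark after Theorem 2.9]{DS}.
The linear parts used below are only slightly more general in form:
each column has at most one non-zero entry.
We know of no earlier finite system of rational affine contractions whose
invariant set has a non-computable Hausdorff dimension.

Following \cite{Dube} and \cite{JK}, we regard a composition of affine maps
as a device whose heads write digits on several tapes.
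The main obstacle is that the device cannot read.
Every sequence of maps yields a point of $F$, whether or not it describes a
correct computation, and a rare error would seem to have no effect on the
dimension.
We overcome this by two mechanisms.
The first splits each digit between two heads, so that a tape receives its
full amount of information only when the two heads are at exactly the same
place.
An error of size one in a counter then spoils a whole stretch of the tape.
The second makes the writing heads lag behind a leading head, so that gaps
are left on the tape unless the time spent on successive instructions grows
geometrically.
A spoiled stretch is then a fixed proportion of everything written so far.
Since Hausdorff dimension is governed by a lower limit over scales,
infinitely many errors lower it by a fixed amount, however rare they are.

Some further ingredients have precedents.
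Das and Simmons \cite{DS} discovered that the dimension of a self-affine
set may be carried by sequences of maps whose statistics change at
geometrically spaced times.
The idea of fixing a value by letting a machine bound the frequency of free
symbols comes from \cite{HM}.
The need to control a machine started in an arbitrary configuration is
familiar from the immortality problem \cite{Hooper}.

Section 2 fixes the notation and recalls some standard facts.
In Section 3 we construct counter machines whose infinite runs describe a
given $\Sigma^0_2$ set.
Section 4 turns a machine into a system of affine contractions and gives
the dimension of its invariant set.
The main results are deduced in Section 5.
The covering arguments are collected in the appendix.

\section{Preliminary definitions}

We write $\N=\{0,1,2,\dotsc\}$ and $\N^+=\N\setminus\{0\}$, and $\#E$ for
the number of elements of a finite set $E$.
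The space $\R^N$ carries the Euclidean norm, and $\Hm^s$ is
$s$-dimensional Hausdorff measure.
We refer to \cite{Falconer} for the basic properties of Hausdorff dimension
and invariant sets.

\begin{definition}[rational system]
  A rational system on $\R^N$ is a finite non-empty family of contractions
  $S_a\colon\R^N\to\R^N$, each of which is an affine map with rational
  coefficients, possibly non-invertible.
  It is strongly separated if the sets $S_a(F)$ are pairwise disjoint,
  where $F$ is its invariant set.
\end{definition}

The invariant set consists of the points
\begin{equation}
  \Pi(\mathbf{a})=\lim_{t\to\infty}S_{a_1}\circ\dots\circ S_{a_t}(0),
\end{equation}
where $\mathbf{a}=a_1a_2\dots$ ranges over all infinite words of indices.

\begin{definition}[$\Sigma_2$ real]
  A real number $\alpha$ is a $\Sigma_2$ real if
  $\{\theta\in\Q\mid\theta<\alpha\}$ is a $\Sigma^0_2$ set, i.e., is
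  recursively enumerable (r.e.) relative to the halting problem.
\end{definition}

See \cite{ZW} for this class.
If $\alpha$ is a $\Sigma_2$ real, then so is $a\alpha+b$ for rational $a>0$
and $b$.
By the normal form theorem there is a primitive recursive predicate $R$
such that
\begin{equation}\label{eq:Y}
  Y_k=\{\,\theta\in\Q\mid
  \exists\,v\in\N\;\forall\,n\in\N\;R(k,\theta,v,n)\,\}
  \qquad(k\in\N)
\end{equation}
is a standard enumeration of the $\Sigma^0_2$ subsets of $\Q$.
Rational numbers are coded in lowest terms.

Let $U$ be an optimal prefix-free machine and $H$ the associated Kolmogorov
complexity.
For $0<D\le1$, Tadaki's generalized halting probability is
\begin{equation}
  \Omega^D=\sum_{U(s)\text{ is defined}}2^{-\abs{s}/D},
\end{equation}
and $\Omega=\Omega^1$.
If $D$ is computable, the set of rational numbers below $\Omega^D$ is r.e.,
so $\Omega^D$ is a $\Sigma_2$ real.

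The following restriction on the possible dimensions is routine.
Its proof is given in Appendix \ref{pr_upper}.

\begin{proposition}\label{upper}
  The Hausdorff dimension of the invariant set of a rational system is a
  $\Sigma_2$ real.
\end{proposition}

We estimate dimensions by means of two standard facts.

\begin{lemma}\label{cover}
  Let $B>1$, $s\ge0$, and $E\subset\R^N$.
  \begin{enumerate}
    \item[(a)] Suppose that each point of $E$ lies in infinitely many of
      the sets $E_1,E_2,\dotsc$, and that $E_n$ can be covered by
      $O(B^{sn})$ sets of diameter $O(nB^{-n})$.
      Then $\dim_H E\le s$.
    \item[(b)] Suppose that $E$ is compact and carries a Borel probability
      measure which gives mass $O(B^{-sn})$ to every Borel set of diameter
      at most $B^{-n}$, uniformly.
      Then $\dim_H E\ge s$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For $s'>s$ the series $\sum_n B^{sn}(nB^{-n})^{s'}$ converges.
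  Since $E\subset\bigcup_{n\ge n_0}E_n$ for every $n_0$, it follows that
  $\Hm^{s'}(E)=0$.
  This proves (a).
  Part (b) is the mass distribution principle \cite[Chapter 4]{Falconer}.
\end{proof}

\section{Expanding counter machines}

We use counter machines with two extra registers, both of which are
multiplied by four at each instruction.
The ratio of these registers will determine a dimension.

Let $r\ge3$.
A \emph{configuration} is a vector $x=(x^0,\dots,x^r)\in\N^{r+1}$ such that
\begin{equation}
  x^0\ge1\quad\text{and}\quad x^1+\dots+x^r\le x^0.
\end{equation}
We call $x^1,\dots,x^{r-1}$ the \emph{counters} of $x$, and $1-x^r/x^0$ its
\emph{density}.
An \emph{instruction} is an affine map $G\colon\Z^{r+1}\to\Z^{r+1}$ which
multiplies $x^0$ and $x^r$ by $4$, and does one of the following, leaving
the remaining counters unchanged.
\begin{itemize}
  \item It replaces one counter $x^i$ by $x^i+c$, for a constant integer
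    $c\ge-1$.
  \item It replaces one counter $x^i$ by $-x^i$.
  \item It replaces $(x^1,x^2)$ by the old value of $(x^0,x^r)$.
\end{itemize}
An instruction of the second kind leads from a configuration to a
configuration only if $x^i=0$.
It serves as a test for zero.

\begin{definition}[machine, run]
  A machine $\M$ is a finite directed graph, with loops and multiple edges
  allowed, in which each edge $e$ carries an instruction $G_e$.
  Each vertex has either one outgoing edge, or two outgoing edges which
  carry $x^i\mapsto x^i-1$ and $x^i\mapsto-x^i$ for the same $i$.
  A run of $\M$ is an infinite path $e_1,e_2,\dotsc$ together with
  configurations $x_1,x_2,\dotsc$ such that $x_{j+1}=G_{e_j}(x_j)$ for all
  $j$.
\end{definition}

A run is determined by $e_1$ and $x_1$, and can be computed from them.
All of its configurations have the same density.
We denote by $\Theta(\M)$ the set of the densities of the runs of $\M$.
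No initial condition is imposed on a run, because the dimension will be
insensitive to finitely many errors.

\begin{theorem}\label{machine}
  For every sufficiently large $r$ there is a computable sequence of
  machines $\M_0,\M_1,\dotsc$, all with the same underlying graph, such
  that
  \begin{equation}
    Y_k\cap[1/2,1]\subset\Theta(\M_k)\subset Y_k\qquad(k\in\N).
  \end{equation}
\end{theorem}

\begin{proof}
  Put $g(a,b,k,v,n)=0$ if $a\ge1$ and $R(k,1-b/a,v,n')$ holds for all
  $n'\le n$, and put $g(a,b,k,v,n)=1$ otherwise.
  This function is primitive recursive.
  By \cite{MR}, every primitive recursive function is computed by a program
  built from the assignments $X:=0$, $X:=X+1$, and $X:=Y$ by concatenation
  and the construction ``repeat $X$ times $P$'', in which the number of
  repetitions is fixed on entry.
  Take such a program that sets $x^6:=g(x^1,\dots,x^5)$ and preserves
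  $x^1,\dots,x^5$, whatever the other counters contain at the start.

  We translate the program into a graph.
  Write $[Z\colon P]$ for ``while $Z\ne0$, decrease $Z$ by one and execute
  $P$'', which is realized by a vertex with two outgoing edges.
  Using a new counter $Z$ each time, replace
  \begin{align*}
    &X:=0 &&\text{by}\quad [X\colon\ ],\\
    &X:=Y\ (X\ne Y) &&\text{by}\quad [X\colon\ ];\ [Z\colon\ ];\
      [Y\colon X:=X+1;\,Z:=Z+1];\\
    & &&\phantom{\text{by}}\quad [Z\colon Y:=Y+1],\\
    &\text{repeat $X$ times $P$} &&\text{by}\quad Z:=X;\ [Z\colon P].
  \end{align*}
  The body of each resulting loop does not involve the counter that
  controls that loop.
  By induction on the nesting depth, the end of the program is therefore
  reached from every vertex and for all values of the counters in $\N$.

  Let $r$ be large enough to accommodate all the counters.
  The machine $\M_k$ repeats the following cycle.
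  \begin{enumerate}
    \item[(1)] Replace $(x^1,x^2)$ by $(x^0,x^r)$.
    \item[(2)] Execute $[x^3\colon\ ]$, and then add $k$ to $x^3$ by a
      single instruction.
    \item[(3)] Add $1$ to $x^5$.
    \item[(4)] Set $x^6:=g(x^1,\dots,x^5)$ by the translated program.
    \item[(5)] Return to (1) along a single edge carrying
      $x^6\mapsto-x^6$.
  \end{enumerate}

  Consider a run of density $\theta$.
  By the termination property above, it arrives at (1) infinitely often.
  The counter $x^4$ has the same value $v$ at all these arrivals, and $x^5$
  increases by one from each arrival to the next.
  In every complete cycle, (4) starts with $1-x^2/x^1=\theta$ and $x^3=k$,
  and (5) shows that the value of $g$ is $0$.
  Hence $R(k,\theta,v,n)$ holds for all $n$, so $\theta\in Y_k$.

  Conversely, let $\theta\in Y_k\cap[1/2,1]$, and let $v$ be a witness in
  \eqref{eq:Y}.
  Start at (1) with $x^4=v$ and all other counters zero.
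  Choose $x^0>2v+k$ so that $x^r=(1-\theta)x^0$ is an integer.
  The test (5) is always passed, so the counters remain non-negative.
  We have $x^r\le x^0/2$ throughout.
  An instruction increases the sum of the counters by at most
  $\max\{1,k,x^0+x^r\}\le3x^0/2$, while it multiplies $x^0$ by $4$.
  By induction, the sum of the counters never exceeds $x^0/2$.
  Thus all the vectors obtained are configurations, and we have a run of
  density $\theta$.
\end{proof}

\section{The self-affine set of a machine}\label{construction}

Fix a machine $\M$.
Write $G_e(x)=M_ex+c_e$, where $M_e$ is linear, and put $\nu=r+4$.

\paragraph{Labels.}
Let $f_0=(1,0,\dots,0)\in\N^{r+1}$.
For $1\le l\le r$, let $f_l$ have entry $1$ in the places $0$ and $l$ and
entry $0$ elsewhere.
The configurations are precisely the non-empty sums of the vectors $f_l$,
and the multiplicities in such a sum are unique.

A \emph{label} is a triple $(e,\pi,l)$ consisting of an edge $e$ of $\M$, a
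parity $\pi\in\{0,1\}$, and a type $l\in\{0,\dots,r\}$.
Let $\Lambda$ be the set of labels.
A pair of labels $\bigl((e,\pi,l),(e',\pi',l')\bigr)$ is called
\begin{itemize}
  \item \emph{internal} if $e'=e$, $\pi'=\pi$, and $l'\ge l$;
  \item \emph{closing} if $e'$ begins where $e$ ends and $\pi'\ne\pi$.
\end{itemize}
It is \emph{admissible} if it is internal or closing.

\paragraph{Heads.}
There are $\nu$ tapes: the \emph{test tapes} $0,\dots,r$, the
\emph{alternating tapes} $r+1$ and $r+2$, and the \emph{density tape} $r+3$.
Each tape has the heads listed below, among them a \emph{leader}
$\hd{L}_i$.
The table gives the parent of each head, and its speed for an admissible
pair whose first label is $(e,\pi,l)$.
We put $\chi=1$ if the pair is closing and $\chi=0$ otherwise.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l|c|c|c}
  tape & head & speed & parent\\ \hline
  test tape $i$ & $\hd{L}_i$ & $34$ & $\hd{L}_i$\\
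   & $\hd{M}_i$ & $2$ & $\hd{L}_i$\\
   & $\hd{V}_i$ & $10$ & $\hd{M}_i$\\
   & $\hd{P}_i$ & $34+(M_ef_l)^i+\chi\,c_e^i$ & $\hd{L}_i$\\
   & $\hd{Q}_i$ & $2-f_l^i$ & $\hd{P}_i$\\
   & $\hd{W}_i$ & $10$ & $\hd{Q}_i$\\ \hline
  alternating tape $i$ & $\hd{L}_i$ & $1$ & $\hd{L}_i$\\
   & $\hd{V}_i$ & $5$ & $\hd{L}_i$\\ \hline
  density tape & $\hd{L}_{r+3}$ & $1$ & $\hd{L}_{r+3}$
\end{tabular}
\end{center}
All speeds are positive integers, because $(M_ef_l)^i\ge-1$ and
$c_e^i\ge-1$.
Let $\hd{H}$ be the set of heads, and let $(u_h)_{h\in\hd{H}}$ be the
standard basis of $\R^{\hd{H}}$.

\paragraph{Letters.}
Choose integers $p$ and $q$ with
\begin{equation}\label{eq:pq}
  q\ge p,\qquad 3^{p/300}\ge2\cdot21^{\nu}\cdot\#\Lambda,
\end{equation}
and put $B=3^q$ and $\rho=p/q$, so that $3^p=B^\rho$.
A \emph{block} is an element $d=(d_1,\dots,d_p)$ of $\{0,1,2\}^p$.
We define
\begin{equation}
  \lo(d)=\sum_{\kappa:\,d_\kappa\ge1}3^{\kappa-1},\qquad
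  \hi(d)=\sum_{\kappa:\,d_\kappa=2}3^{\kappa-1},\qquad
  \val(d)=\lo(d)+\hi(d).
\end{equation}
Then $\val$ is a bijection from the blocks onto $\{0,\dots,3^p-1\}$.

The \emph{slots} of a label $(e,\pi,l)$ are the pairs $(i,\sigma)$ with
$0\le i\le r$ and $1\le\sigma\le10$, the pairs $(r+1+\pi,\sigma)$ with
$1\le\sigma\le5$, and, if $l\ne r$, the pair $(r+3,1)$.
The slot $(i,\sigma)$ belongs to tape $i$.
A \emph{letter} $a$ consists of an admissible pair $(\lambda,\lambda')$ and
a block $d(i,\sigma)$ for each slot of $\lambda$.
Let $m$ be the number of letters, and number them by
$\iota(a)\in\{0,\dots,m-1\}$.

\paragraph{Contractions.}
Let $a$ be a letter with pair $(\lambda,\lambda')$, where
$\lambda=(e,\pi,l)$.
For a head $h$, let $h^*$ be the parent of $h$ if the pair is closing, and
let $h^*=h$ otherwise.
Define a linear map $A_a$ of $\R^{\hd{H}}$ and a vector
$b_a\in\R^{\hd{H}}$ by
\begin{align}
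  A_au_h&=B^{-\operatorname{speed}(h^*)}\,u_{h^*},\label{eq:A}\\
  b_a&=\sum_{i=0}^{r}\sum_{\sigma=1}^{10}B^{-\sigma}
    \Bigl(\lo(d(i,\sigma))\,u_{\hd{V}_i}
    +\hi(d(i,\sigma))\,u_{\hd{W}_i}\Bigr)\notag\\
  &\quad+\sum_{\sigma=1}^{5}B^{-\sigma}
    \val(d(r+1+\pi,\sigma))\,u_{\hd{V}_{r+1+\pi}}
    +B^{-1}\val(d(r+3,1))\,u_{\hd{L}_{r+3}},\label{eq:b}
\end{align}
where the last term is omitted if $l=r$.

Let $K$ be the least integer which is at least as large as every speed and
satisfies $2^K\ge2m$.
Put $N=\#\Lambda\cdot\#\hd{H}+1$, and write the points of $\R^N$ as
$(\xi,z)$ with $\xi=(\xi_\mu)_{\mu\in\Lambda}$, $\xi_\mu\in\R^{\hd{H}}$,
and $z\in\R$.
We define
\begin{equation}\label{eq:S}
  S_a(\xi,z)=\bigl(\xi',\,B^{-K}(z+2\iota(a))\bigr),\qquad
  \xi'_\mu=
  \begin{cases}
    A_a\xi_{\lambda'}+b_a&\text{if }\mu=\lambda,\\
    0&\text{otherwise.}
  \end{cases}
\end{equation}

The coefficients of $S_a$ are rational.
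By \eqref{eq:pq} and \eqref{eq:A}, the norm of $A_a$ is at most
$\sqrt{\#\hd{H}}/B\le\sqrt{6\nu}/B<1$, so $S_a$ is a contraction.
We denote the invariant set of these contractions by $F(\M,p,q)$.
Its last coordinate lies in $[0,1]$, and $S_a$ sends this interval into
$B^{-K}[2\iota(a),2\iota(a)+1]$.
Hence the system is strongly separated.
(Adding a rapidly contracted coordinate for this purpose is a standard
device; see, e.g., \cite{Banaji}.)
Note that $N$ and $m$ depend only on $r$, $p$, and the graph of $\M$.

\begin{theorem}\label{simulation}
  Let $\M$ be a machine, and let $p$ and $q$ satisfy \eqref{eq:pq}.
  Then $F(\M,p,q)$ is the union of countably many sets $E$, each of which
  satisfies either
  \begin{equation}\label{eq:low}
    \dim_H E\le\rho\Bigl(\nu-\frac{1}{200}\Bigr)
  \end{equation}
  or
  \begin{equation}\label{eq:high}
    \dim_H E=\rho(\nu-1+\theta)
    \quad\text{for some }\theta\in\Theta(\M).
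  \end{equation}
  Moreover, every $\theta\in\Theta(\M)$ occurs in \eqref{eq:high}.
\end{theorem}

The proof of Theorem \ref{simulation} is given in
Appendix \ref{pr_simulation}.

\begin{remark}
  The heads have the following roles.
  The closing pairs cut a word into rounds, and each round spells out a
  configuration.
  In the course of two rounds, $\hd{P}_i$ and $\hd{Q}_i$ measure the error
  in the $i$-th coordinate of the equation $x_{j+1}=G_{e_j}(x_j)$.
  In the next round this error is the displacement of $\hd{W}_i$ from
  $\hd{V}_i$.
  These two heads are slower than the leader, and they just keep up with it
  when each round is four times as long as the preceding one.
  The alternating tapes make it unprofitable to stay in one round forever.
\end{remark}

\section{Halting self-affine sets}

We now combine Theorem \ref{machine} with Theorem \ref{simulation}.

\begin{theorem}\label{main}
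  For every $\ell\in\N^+$ there exist $N$ and $m$ with the following
  property.
  For every $\Sigma_2$ real $\alpha\in(0,\ell]$ there is a strongly
  separated rational system of $m$ non-invertible contractions on $\R^N$
  whose invariant set $F$ satisfies
  \begin{equation}
    \dim_H F=\alpha.
  \end{equation}
  Moreover, $F$ is a countable union of sets of dimension less than
  $\alpha$, so that $\Hm^\alpha(F)=0$.
\end{theorem}

\begin{proof}
  Take $r\ge\ell$ and the machines $\M_k$ of Theorem \ref{machine}.
  Fix $p>200\ell$ satisfying the second inequality in \eqref{eq:pq}.
  This determines $N$ and $m$.

  Given $\alpha$, let $q$ be the least integer with $q\alpha/p>\nu-1/200$.
  Then $q>p$ because $\alpha\le\nu-1$, and $q\alpha/p<\nu$ because
  $\alpha/p<1/200$.
  Hence
  \begin{equation}
    \beta=\frac{\alpha}{\rho}-(\nu-1)
  \end{equation}
  is a $\Sigma_2$ real with $199/200<\beta<1$.
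  Choose $k$ with $Y_k=\{\theta\in\Q\mid\theta<\beta\}$.
  By Theorem \ref{machine}, every element of $\Theta(\M_k)$ is less than
  $\beta$, and $\sup\Theta(\M_k)=\beta$.

  Let $F=F(\M_k,p,q)$.
  By Theorem \ref{simulation}, $F$ is a countable union of sets whose
  dimensions are less than $\rho(\nu-1+\beta)=\alpha$ and have supremum
  $\alpha$.
  The result follows from the countable stability of Hausdorff dimension.
\end{proof}

\begin{corollary}\label{char}
  For a real number $\alpha\ge0$, the following conditions are equivalent.
  Non-invertible maps and all ambient dimensions are allowed.
  \begin{enumerate}
    \item[(a)] $\alpha$ is a $\Sigma_2$ real.
    \item[(b)] $\alpha$ is the Hausdorff dimension of the invariant set of
      a strongly separated rational system.
    \item[(c)] $\alpha$ is the Hausdorff dimension of the invariant set of
      a rational system.
  \end{enumerate}
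\end{corollary}

\begin{proof}
  Theorem \ref{main} shows that (a) implies (b) for $\alpha>0$, and a
  single contraction gives $\alpha=0$.
  Clearly (b) implies (c), and (c) implies (a) by Proposition \ref{upper}.
\end{proof}

\begin{example}
  Theorem \ref{main} with $\ell=1$ gives the following sets, all in the
  same space $\R^N$.
  \begin{enumerate}
    \item[(a)] There is a \emph{halting self-affine set} $F$, generated by
      a rational system, with $\dim_H F=\Omega$.
      Its dimension is a random real number, and the first $n$ bits of the
      dimension decide which programs of length at most $n$ halt
      \cite{Chaitin}.
    \item[(b)] For computable $D\in(0,1]$ there is such a set with
      $\dim_H F=\Omega^D$.
      By \cite[Theorem 3.2]{Tadaki}, the complexity of the first $n$ bits
      of this dimension lies between $Dn-O(1)$ and $Dn+o(n)$.
      Thus the dimension can have any computable degree of randomness in
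      $(0,1]$.
    \item[(c)] If $C\subset\N^+$ is $\Sigma^0_2$-complete, then
      $\sum_{n\in C}4^{-n}$ is a $\Sigma_2$ real.
      The corresponding set has a dimension which is not the limit of any
      computable sequence of rational numbers.
  \end{enumerate}
\end{example}

The construction is uniform in the machine, and this rules out even a rough
approximation of the dimension.

\begin{theorem}\label{gap}
  There exist $N,m,\nu\in\N^+$ with the following property.
  For every $\Sigma^0_2$ set $C\subset\N$ there is an algorithm which, given
  $n$, produces a strongly separated rational system of $m$ non-invertible
  contractions on $\R^N$ whose invariant set $F_n$ satisfies
  \begin{equation}
    n\in C\ \Longrightarrow\ \dim_H F_n=\nu,\qquad
    n\notin C\ \Longrightarrow\ \dim_H F_n\le\nu-\frac{1}{200}.
  \end{equation}
  Consequently no algorithm, even with an oracle for the halting problem,
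  approximates the dimension for all such systems with error less than
  $1/400$.
\end{theorem}

\begin{proof}
  Fix $r$ as in Theorem \ref{machine}, and fix $p=q$ satisfying
  \eqref{eq:pq}, so that $\rho=1$.
  From $n$ one can compute $k$ such that $Y_k=\{1\}$ if $n\in C$ and
  $Y_k=\emptyset$ otherwise.
  In both cases $\Theta(\M_k)=Y_k$.
  By Theorem \ref{simulation}, $F_n=F(\M_k,p,p)$ has the stated property.
  An approximation with error less than $1/400$ would distinguish the two
  cases.
  If $C$ is $\Sigma^0_2$-complete, this cannot be done with an oracle for
  the halting problem.
\end{proof}

Finally, we compare these sets with the self-similar sets of \cite{Tadaki}.
For $x\in\R^N$, let $x{\restriction}n$ be the first $n$ bits of the
sequence obtained by interleaving the binary expansions of the fractional
parts of the coordinates of $x$.
The lower algorithmic dimension of $F\subset\R^N$ is
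\begin{equation}\label{eq:alg}
  \underline{\dim}_A F=
  \sup_{x\in F}\liminf_{n\to\infty}\frac{H(x{\restriction}n)}{n/N}.
\end{equation}
If the 1st, 2nd, or 3rd algorithmic dimension of $F$ in the sense of
\cite{Tadaki} exists, then this supremum is attained.
All three exist for the invariant set of finitely many similarities with
computable coefficients which satisfy the open set condition
\cite[Theorem 4.3]{Tadaki}.

\begin{theorem}\label{points}
  The set $F$ constructed in the proof of Theorem \ref{main} satisfies
  $\underline{\dim}_A F=\alpha$, and no point of $F$ attains the supremum
  in \eqref{eq:alg}.
  Hence the 1st, 2nd, and 3rd algorithmic dimensions of $F$ do not exist.
\end{theorem}

The proof of Theorem \ref{points} is given in Appendix \ref{pr_points}.

\begin{remark}
  Singular matrices enter our construction in two places.
  They suppress the words whose labels do not match, and they allow several
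  heads to have the same parent.
  We do not know whether a rational system of invertible contractions can
  have an invariant set of non-computable Hausdorff dimension.
  Nor do we know the least possible $N$ in Theorem \ref{gap}.
  In particular, the planar questions of \cite{JK} are not addressed here.
\end{remark}

\appendix
\section{Appendix}

\subsection{The proof of Proposition \ref{upper}}\label{pr_upper}

Let $F$ be the invariant set.
Choose a rational $c<1$ which bounds the Lipschitz constants of the maps,
and a rational $c'$ with $\abs{x}\le c'$ on $F$.
The finite set $F_t$ of the points $S_{a_1}\circ\dots\circ S_{a_t}(0)$ can
be computed from $t$, and its Hausdorff distance from $F$ is at most
$c'c^t$.

Consider finitely many open balls with rational centers $y_i$ and rational
radii $\delta_i$.
By compactness, they cover $F$ if and only if there is $t$ such that every
$y\in F_t$ satisfies $\abs{y-y_i}+c'c^t<\delta_i$ for some $i$.
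This is an r.e.\ condition.
Again by compactness, for rational $s>0$ we have $\Hm^s(F)=0$ if and only
if for every rational $\varepsilon>0$ there is such a finite cover with
$\sum_i\delta_i^s<\varepsilon$.
Thus $\{s\in\Q\mid s>0,\ \Hm^s(F)>0\}$ is a $\Sigma^0_2$ set.
A rational number $\theta$ is less than $\dim_H F$ if and only if
$\theta<0$ or this set has an element greater than $\theta$.
Hence $\dim_H F$ is a $\Sigma_2$ real.
\qed

\subsection{The proof of Theorem \ref{simulation}}\label{pr_simulation}

We use the notation of Section \ref{construction}.
For an infinite word $\mathbf{a}=a_1a_2\dots$ of letters, write
$\Pi(\mathbf{a})=(\xi(\mathbf{a}),z(\mathbf{a}))$.
Since $z(\mathbf{a})=\sum_t2\iota(a_t)B^{-Kt}$ and $m\le2^K$, we have the
following fact.
\begin{enumerate}
  \item[(Z)] The first $\lfloor n/K\rfloor$ letters of $\mathbf{a}$ can be
    chosen in at most $2^n$ ways, and they determine $z(\mathbf{a})$ to
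    within $B^{K-n}$.
\end{enumerate}

Call $\mathbf{a}$ \emph{proper} if, for every $t$, the second label of
$a_t$ is the first label of $a_{t+1}$.
If this fails for some $t$, then \eqref{eq:S} shows that $\xi(\mathbf{a})$
is the $\xi$-part of $S_{a_1}\circ\dots\circ S_{a_t}(0)$, which is rational.
For each rational $\xi$, the points of the invariant set with this first
component form a set of dimension at most $\log_B2\le\rho$, by (Z) and
Lemma \ref{cover} (a).
These countably many sets satisfy \eqref{eq:low}.
From now on we consider only proper words.

\paragraph{Schedules.}
A \emph{schedule} is a sequence $\boldsymbol\lambda=(\lambda_t)_{t\ge1}$ of
labels in which every pair $(\lambda_t,\lambda_{t+1})$ is admissible.
This pair is \emph{step} $t$, and the slots of step $t$ are those of
$\lambda_t$.
A proper word is the same thing as a schedule together with an arbitrary
block in every slot of every step.
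Let $E(\boldsymbol\lambda)$ be the compact set of the points
$\Pi(\mathbf{a})$ for which $\mathbf{a}$ has schedule $\boldsymbol\lambda$.

Let $t_1<t_2<\dotsb$ be the closing steps, and put $t_0=0$.
\emph{Round} $j$ consists of the steps $t$ with $t_{j-1}<t\le t_j$, and its
length is $T_j=t_j-t_{j-1}$.
The labels $\lambda_t$ of round $j$ have a common edge $e_j$ and a common
parity, and their types $l_t$ are non-decreasing.
The configuration of round $j$ is
\begin{equation}
  x_j=\sum_{t_{j-1}<t\le t_j}f_{l_t},\qquad\text{so that}\quad x_j^0=T_j.
\end{equation}
The edges $e_j$ form a path, and the parities alternate.
Conversely, every infinite path together with every sequence of
configurations arises from a schedule.
For $j\ge3$ put
\begin{equation}
  \Delta_j=G_{e_{j-2}}(x_{j-2})-x_{j-1}\in\Z^{r+1}.
\end{equation}
We call a schedule \emph{stalled} if it has only finitely many closing
steps.
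Otherwise we call it \emph{faithful} if $\Delta_j=0$ for all large $j$, and
\emph{unfaithful} if not.

A stalled schedule is eventually constant.
For a faithful schedule, a tail of the sequence $(e_j,x_j)$ is a run, whose
density we call the density of the schedule.
Hence the stalled and faithful schedules are all computable, and there are
only countably many of them.
The densities of the faithful schedules are exactly the elements of
$\Theta(\M)$.

\paragraph{Deposits.}
For a proper word, all components of $\xi(\mathbf{a})$ vanish except
possibly the one with index $\lambda_1$, which equals
\begin{equation}\label{eq:y}
  y(\mathbf{a})=\sum_{t=1}^\infty A_{a_1}\dotsm A_{a_{t-1}}b_{a_t}.
\end{equation}
By \eqref{eq:A},
\begin{equation}
  A_{a_1}\dotsm A_{a_t}u_h=B^{-\pos_t(h)}\,u_{\anc_t(h)}.
\end{equation}
Here the \emph{position} and the \emph{ancestor} of $h$ are given by
$\pos_0(h)=0$, $\anc_0(h)=h$, and
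\begin{equation}
  \pos_t(h)=\pos_{t-1}(h^*)+\operatorname{speed}(h^*),\qquad
  \anc_t(h)=\anc_{t-1}(h^*),
\end{equation}
where $h^*$ and the speeds refer to step $t$.
In words, all heads advance at their speeds during a step.
At the end of a closing step they all jump, simultaneously, to the places
that their parents have just reached.
Positions and ancestors depend only on the schedule.

A term $wB^{-\sigma}u_h$ of \eqref{eq:b} in step $t$ contributes
$wB^{-s}u_{\anc_{t-1}(h)}$ to \eqref{eq:y}, where
$s=\pos_{t-1}(h)+\sigma$.
We say that the head $h$ \emph{deposits} the amount $w$ in \emph{cell} $s$
of its tape.
A slot of a test tape makes two deposits, and any other slot makes one.
Each amount is an integer in $[0,3^p-1]$.
A step makes at most $20$ deposits on each tape.
All speeds lie between $1$ and $K$, and $\sigma$ is at most the speed of
$h$, so the deposits of step $t$ go to cells $s$ with $t\le s\le Kt$.
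In particular, cell $s$ of a tape receives at most $20s$ deposits.
This gives a second fact.
\begin{enumerate}
  \item[(T)] The contribution to \eqref{eq:y} of any set of deposits in
    cells $s>n$ has norm at most
    $20\nu\sum_{s>n}sB^{1-s}=O(nB^{-n})$.
\end{enumerate}

\begin{lemma}\label{positions}
  Suppose that the schedule is not stalled, and let $j\ge4$.
  Every deposit of round $j$ on tape $i$ contributes to the coordinate
  $\hd{L}_i$ of $y(\mathbf{a})$.
  Put
  \begin{equation}
    s_j=34\,t_{j-2}+2\,T_{j-1}.
  \end{equation}
  On test tape $i$, round $j$ has $10T_j$ slots, and the $n$-th of them
  deposits $\lo$ of its block in cell $s_j+n$ and $\hi$ of its block in
  cell $s_j+\Delta_j^i+n$.
  On the alternating tape selected by the parity of the round, its slots
  deposit in the cells $t_{j-1}+1,\dots,t_{j-1}+5T_j$.
  On the density tape they deposit in the cells
  $t_{j-1}+1,\dots,t_j-x_j^r$.
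\end{lemma}

\begin{proof}
  Taking the parent three times leads from any head to the leader of its
  tape, and a leader is its own parent.
  This proves the first assertion.

  On a test tape, $\pos_t(\hd{L}_i)=34t$.
  Hence $\hd{M}_i$ starts round $j-1$ at $34t_{j-2}$ and reaches $s_j$,
  which is where $\hd{V}_i$ starts round $j$.
  The head $\hd{P}_i$ starts round $j-2$ at $34t_{j-3}$.
  Summing its speeds over that round, we see that it reaches
  $34t_{j-2}+G_{e_{j-2}}(x_{j-2})^i$.
  The head $\hd{Q}_i$ starts round $j-1$ there and advances by
  $2T_{j-1}-x_{j-1}^i$.
  It therefore reaches $s_j+\Delta_j^i$, which is where $\hd{W}_i$ starts
  round $j$.

  On an alternating tape, $\hd{V}_i$ starts round $j$ at $t_{j-1}$.
  On the density tape, step $t$ deposits in cell $t$ unless its type is
  $r$, and the steps of type $r$ are the last $x_j^r$ steps of the round.
\end{proof}

\begin{lemma}\label{faithful}
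  If $\boldsymbol\lambda$ is stalled, then
  $\dim_H E(\boldsymbol\lambda)\le\rho(\nu-1)$.
  If $\boldsymbol\lambda$ is faithful with density $\theta$, then
  $\dim_H E(\boldsymbol\lambda)=\rho(\nu-1+\theta)$.
\end{lemma}

\begin{proof}
  The constants in this proof may depend on $\boldsymbol\lambda$.
  Let $\varphi(n)$ be the number of slots that make a deposit in some cell
  $s\le n$.
  These include all slots of the first $\lfloor n/K\rfloor$ steps.
  Fixing their blocks and using (Z) and (T), we can cover
  $E(\boldsymbol\lambda)$ by $3^{p\varphi(n)}=B^{\rho\varphi(n)}$ sets of
  diameter $O(nB^{-n})$.

  Suppose that $\boldsymbol\lambda$ is stalled.
  Eventually no head jumps, and one of the alternating tapes has no more
  slots.
  On each other tape, every head that still makes deposits makes them in
  consecutive cells, one for each slot.
  Thus $\varphi(n)\le(\nu-1)n+O(1)$, and Lemma \ref{cover} (a) applies.

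  Suppose that $\boldsymbol\lambda$ is faithful.
  Choose $j_0\ge4$ such that $\Delta_j=0$ for all $j\ge j_0$.
  For $j\ge j_0$ we then have $T_j=4T_{j-1}$ and $x_j^r=(1-\theta)T_j$.
  Hence
  \begin{equation}
    s_{j+1}-s_j=32\,T_{j-1}+2\,T_j=10\,T_j,\qquad
    t_{j-1}+5\,T_j=t_{j+1}.
  \end{equation}
  By Lemma \ref{positions}, each slot of a round $j\ge j_0$ deposits, in
  total, $\val$ of its block in a single cell.
  Different such slots of one tape use different cells.
  Let $I_i$ be the set of cells used by these slots on tape $i$.
  For the test tapes and the alternating tapes, $I_i$ contains all large
  integers.
  For the density tape it consists of the first $\theta T_j$ cells of each
  interval $(t_{j-1},t_j]$ with $j\ge j_0$.
  Put $\psi(n)=\sum_i\#(I_i\cap[1,n])$.
  Then $\varphi(n)=\psi(n)+O(1)$ and
  \begin{equation}\label{eq:psi}
    \psi(n)\ge(\nu-1+\theta)n-O(1),\qquad
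    \psi(t_j)=(\nu-1+\theta)t_j+O(1).
  \end{equation}
  The upper bound follows from Lemma \ref{cover} (a), with
  $E_n=E(\boldsymbol\lambda)$ if $n$ is one of the $t_j$ and
  $E_n=\emptyset$ otherwise.

  For the lower bound, fix the blocks of the rounds before $j_0$, and
  choose all other blocks independently and uniformly.
  The coordinate $\hd{L}_i$ of $y(\mathbf{a})$ is then a constant plus
  $\sum_{s\in I_i}w_{i,s}B^{-s}$, where the $w_{i,s}$ are independent and
  uniform on $\{0,\dots,3^p-1\}\subset\{0,\dots,B-1\}$.
  An interval of length $B^{-n}$ for this coordinate is compatible with at
  most three choices of $(w_{i,s})_{s\le n}$.
  So a Borel set of diameter at most $B^{-n}$ contains $\Pi(\mathbf{a})$
  with probability at most $3^\nu B^{-\rho\psi(n)}$.
  Now use \eqref{eq:psi} and Lemma \ref{cover} (b).
\end{proof}

There are uncountably many unfaithful schedules, so we have to treat them
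together.

\begin{lemma}\label{unfaithful}
  Let $\mathbf{w}$ be a finite word.
  Let $E$ be the set of the points $\Pi(\mathbf{a})$ such that $\mathbf{a}$
  is proper, its schedule is unfaithful, and its first three rounds form
  the word $\mathbf{w}$.
  Then $\dim_H E\le\rho(\nu-1/200)$.
\end{lemma}

\begin{proof}
  Let $c\ge0$ be an upper bound for all entries of all the vectors $c_e$.
  From the definition of an instruction, every configuration $x$ satisfies
  \begin{equation}\label{eq:G}
    -x^0\le G_e(x)^i\le4x^0+c\qquad(0\le i\le r).
  \end{equation}
  In a schedule which is not stalled, call round $j$ \emph{deficient} if
  $j\ge4$, $t_j\ge c$, and one of the following holds:
  \begin{enumerate}
    \item[(i)] $t_{j+1}<2t_j$;
    \item[(ii)] $t_j\ge4t_{j-2}$ and $\Delta_{j+1}\ne0$.
  \end{enumerate}
  An unfaithful schedule has infinitely many deficient rounds.
  Indeed, if (i) fails for all large $j$, then $t_j\ge4t_{j-2}$ for all
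  large $j$, and so (ii) holds infinitely often.

  Consider the proper words whose first three rounds form $\mathbf{w}$, and
  whose schedule is not stalled and has a deficient round $j$ with
  \begin{equation}
    n=30\,t_j.
  \end{equation}
  Let $E_n$ be the set of the corresponding points.
  Each point of $E$ lies in infinitely many $E_n$.

  Let $w_{i,s}$ be the total amount deposited in cell $s$ of tape $i$ by
  the rounds $4,5,\dotsc$, and call $(w_{i,s})_{0\le i<\nu,\,1\le s\le n}$
  the \emph{array} of the word.
  By Lemma \ref{positions}, (Z), and (T), the array and the first
  $\lfloor n/K\rfloor$ letters determine a point of $E_n$ to within
  $O(nB^{-n})$.
  We claim that, for one schedule with a deficient round $j$ and
  $n=30t_j$, the number of possible arrays is at most
  \begin{equation}\label{eq:claim}
    21^{\nu n}\,3^{pn(\nu-1/120)}.
  \end{equation}

  First consider any tape $i$.
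  If cell $s$ receives $k_s$ deposits, then $w_{i,s}$ takes at most
  $3^p(1+k_s)$ values.
  Only the first $n$ steps deposit in cells $s\le n$, so
  $\sum_{s\le n}k_s\le20n$.
  The inequality of arithmetic and geometric means gives
  $\prod_{s\le n}(1+k_s)\le21^n$.
  Hence, for every $n'\le n$,
  \begin{equation}\label{eq:row}
    (w_{i,s})_{s\le n'}\text{ takes at most }21^n\,3^{pn'}\text{ values}.
  \end{equation}
  To prove the claim it therefore suffices to find one tape whose row
  $(w_{i,s})_{s\le n}$ takes at most $21^n3^{pn(1-1/120)}$ values.

  Let $j'\ge j+2$.
  By \eqref{eq:G} and $x_{j'-1}^i\le T_{j'-1}$, both $s_{j'}$ and
  $s_{j'}+\Delta_{j'}^i$ are at least $33t_{j'-2}\ge33t_j>n$.
  Thus, on the test tapes, no round after round $j+1$ deposits in a cell
  $s\le n$.

  \emph{Case} (i).
  The row of test tape $0$ is determined by the blocks in its slots in the
  first $j+1$ rounds.
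  There are $10t_{j+1}<20t_j=2n/3$ such slots.
  So the row takes at most $3^{2pn/3}$ values, which is enough.

  \emph{Case} (ii).
  Choose a test tape $i$ with $\delta=\Delta_{j+1}^i\ne0$.
  By \eqref{eq:G},
  \begin{equation}\label{eq:delta}
    \abs{\delta}\le4t_j+c\le5t_j.
  \end{equation}
  For $4\le j'\le j$ we have
  \begin{equation}
    s_{j'}+10T_{j'}\le10t_{j'}+24t_{j'-2}\le16t_j,\qquad
    \Delta_{j'}^i\le4t_{j-2}+c\le2t_j.
  \end{equation}
  So round $j'$ deposits on tape $i$ only in cells $s\le18t_j$.
  Consequently the cells in the window
  \begin{equation}
    J=\{\,s\in\N\mid20t_j<s\le30t_j\,\}
  \end{equation}
  receive deposits from no round $j'\ge4$ other than round $j+1$.

  For $s\in\Z$, let $d(s)$ be the block of the slot of round $j+1$ for
  which $\hd{V}_i$ deposits in cell $s$.
  Let $d(s)=(0,\dots,0)$ if there is no such slot.
  By Lemma \ref{positions},
  \begin{equation}
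    w_{i,s}=\lo(d(s))+\hi(d(s-\delta))\qquad(s\in J).
  \end{equation}
  Both summands have ternary digits in $\{0,1\}$, so there is no carry, and
  $w_{i,s}<3^p$.
  Suppose that $s$ and $s+\delta$ both lie in $J$, and that the $\kappa$-th
  ternary digit of $w_{i,s}$ is $0$.
  Then $d(s)_\kappa=0$, so the $\kappa$-th digit of $\hi(d(s))$ is $0$.
  Hence the $\kappa$-th digit of $w_{i,s+\delta}$ is not $2$.
  This holds for every $\kappa$, and therefore the pair
  $(w_{i,s},w_{i,s+\delta})$ takes at most $8^p$ values rather than $9^p$.

  The pairs $\{s,s+\delta\}\subset J$ are the edges of a disjoint union of
  paths.
  By \eqref{eq:delta} there are $10t_j-\abs{\delta}\ge5t_j$ of them.
  Taking alternate edges along each path, we find at least $5t_j/2=n/12$
  pairwise disjoint pairs.
  Together with \eqref{eq:row} for $n'=20t_j$, this shows that the row of
  tape $i$ takes at most
  \begin{equation}
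    21^n\,3^{pn}\,(8/9)^{pn/12}\le21^n\,3^{pn(1-1/120)}
  \end{equation}
  values, since $(9/8)^{10}>3$.
  This proves the claim \eqref{eq:claim}.

  The set of arrays that are possible for a schedule depends only on its
  first $n+1$ labels.
  Using (Z), \eqref{eq:claim}, and \eqref{eq:pq}, we can thus cover $E_n$
  by at most
  \begin{equation}
    \begin{split}
      2^n\,(\#\Lambda)^{n+1}\,21^{\nu n}\,3^{pn(\nu-1/120)}
      &\le\#\Lambda\cdot3^{pn(\nu-1/120+1/300)}\\
      &=\#\Lambda\cdot B^{\rho(\nu-1/200)n}
    \end{split}
  \end{equation}
  sets of diameter $O(nB^{-n})$.
  Lemma \ref{cover} (a) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{simulation}]
  The set $F(\M,p,q)$ is the union of three countable families: its subsets
  with a fixed rational $\xi$, the sets $E(\boldsymbol\lambda)$ for stalled
  or faithful $\boldsymbol\lambda$, and the sets of Lemma \ref{unfaithful}.
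  By Lemma \ref{faithful}, the faithful schedules give \eqref{eq:high}, and
  every $\theta\in\Theta(\M)$ occurs.
  All the other sets have been shown to satisfy \eqref{eq:low}.
\end{proof}

\subsection{The proof of Theorem \ref{points}}\label{pr_points}

Let $x\in F$.
Then $x$ belongs to one of the countably many sets $E$ of
Appendix \ref{pr_simulation}.
The upper bound for $\dim_H E$ was obtained from Lemma \ref{cover} (a),
with an exponent $s$ which is less than $\alpha$ by the proof of
Theorem \ref{main}.

The covers used there are effective.
That is, there is an algorithm, depending on $E$, which on input $n$ lists
$O(B^{sn})$ rational points such that every point of $E_n$ is within
$O(nB^{-n})$ of one of them.
For a fixed rational $\xi$, it lists the truncations of $z$ given by (Z).
For a stalled or faithful schedule, which is computable, it runs through
the blocks in the $\varphi(n)$ relevant slots and truncates the sums for
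$y$ and $z$.
In Lemma \ref{unfaithful}, the first $n+1$ labels show whether there is a
deficient round $j$ with $30t_j=n$, so the possible arrays can be listed as
well.

Suppose that $x\in E_n$, and put $k=\lfloor n\log_2B\rfloor$.
The half-open dyadic cube of side $2^{-k}$ that contains $x$ is specified
by $n$, the index of a point in the list, and $O(\log n)$ further bits.
This cube determines $x{\restriction}Nk$.
Hence $H(x{\restriction}Nk)\le sk+O(\log k)$.
Since $x\in E_n$ for infinitely many $n$,
\begin{equation}
  \liminf_{n\to\infty}\frac{H(x{\restriction}n)}{n/N}\le s<\alpha.
\end{equation}
On the other hand, Ryabko's inequality $\dim_H F\le\underline{\dim}_A F$
holds for every non-empty $F\subset\R^N$
(see \cite[Corollary A.5]{Tadaki}).
Therefore $\underline{\dim}_A F=\alpha$, and the supremum is not attained.
\qed

\end{document}
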